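# The Capacity Threshold of Protocol Selection: A Gini Law for Competing Flows on a Shared Link

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network that cannot schedule its flows can still choose which protocol each flow runs. We determine how much capacity this weaker control needs to keep the total flow completion time within a constant factor of an ideal scheduler. We study one link on which flows running the same protocol get equal rates. The protocols may interact in an unknown, random way, provided that their expected shares have a regular many-flow limit and their expected utilization is bounded away from zero. The threshold capacity factor is exactly $s^*=2/\sup U(1+G)$, where the supremum is over protocol mixes, $U$ is the utilization of a mix, and $G$ is the Gini coefficient of its expected rates. Above $s^*$, a suitably tuned bandit algorithm achieves a constant factor for all arrival sequences and all capacities in a fixed range, without being told the flow sizes or the shares. Below $s^*$, there are instances on which every selector loses a factor polynomial in the number of flows, even if it knows the protocols and the whole instance in advance. For protocols that divide the full link by fixed weights with largest ratio $K$, the threshold is $1+1/\sqrt K$. It rises to $2$ if each flow may change protocol only a bounded number of times.

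**Index Terms**—Network protocol selection, flow completion time, resource augmentation, Gini coefficient, multi-armed bandits

## 1 Introduction

A link with full control over its rates minimizes total completion time by serving the flow with the least remaining data [2]. Many operators have no such control. They can only choose among existing transport protocols, slices or priority classes, and the protocols then compete for bandwidth.

Zhang *et al.* [1] proposed learning these choices online. Their algorithm, OPSBC, gives a dominant protocol to the shortest flow and an inferior protocol to all the others. Their analysis assumes that utilization does not depend on the choice, or else that at most two flows are alive at once. This leaves a basic question open: *when can choosing protocols substitute for scheduling, and which property of the protocols decides it?*

We answer this question for a shared link using resource augmentation [3]. The selector gets $s$ times the capacity of an ideal scheduler, and we ask for which $s$ its total completion time stays within a constant factor of the ideal. The answer depends on the protocols through a single number, which can be learned from observed rates.

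### 1.1 Use Cases: Valuing a Set of Protocols

**Transport protocols** differ in aggressiveness. Suppose that one obtains four times the per-flow rate of another, and that they fill the link. Either protocol alone has threshold $2$. Selecting between them lowers it to $1.5$, and no knowledge of future traffic lowers it further.

**Protocols that coexist poorly** waste bandwidth when mixed. In the example above, mixing still lowers the threshold exactly when the mixed traffic uses more than $75\%$ of the link.

**Network slices** divide capacity regardless of how many flows they carry. Two slices with an 80/20 split have threshold $10/9$ when flows can be moved between them.

### 1.2 Our Contributions

An exact answer faces three difficulties.

- **Unstructured interactions.** Shares and utilization may depend on the entire protocol mix, with no monotonicity or convexity.
- **Delayed effects.** A completion time depends on many decisions, whereas a bandit algorithm needs a reward after each one.
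- **Foresight.** The classical lower bounds for fair sharing attack one known policy. We need a single instance that defeats all selectors, including those that have seen it.

Our results hold in the model of Sections 2 and 3.1.

First, we give a learning algorithm that is constant-competitive for every $s>s^*$, once its parameters are set finely enough (Theorem 4.1). It allows non-uniform utilization, any number of simultaneous flows, and unknown capacities that vary within a fixed range.

Second, we prove that for every $s<s^*$, even offline selection loses a polynomial factor (Theorem 4.2). This is the main technical result. Together, the two theorems show that knowing sizes and future arrivals does not move the threshold.

Third, for fixed weights and full utilization, we show that any bound on the number of protocol changes per flow raises the threshold to $2$ (Theorem 4.3).

Finally, in the same setting, we show that the assignment rule of OPSBC loses a polynomial factor at every $s<2$. Its regret against the best protocol selection can therefore be linear in time (Corollary 4.4).

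## 2 Problem Formulation

Time is slotted. An *instance* consists of $N$ flows and nominal capacities $B_t\in[\beta,1]$, where $\beta>0$ is fixed. Flow $i$ has size $\pi_i>0$ and arrives at the start of slot $t_i$. In slot $t$ it is offered a rate $r_{it}$. It is *alive* from slot $t_i$ through the first slot in which its cumulative offered rate reaches $\pi_i$.

**Total completion time.** Let $n_t$ be the number of alive flows, and let $n_{\max}=\max_t n_t$. Measuring each completion time from the flow's arrival, the objective is
$$F=\sum_t n_t .$$

**The ideal scheduler.** Let $\mathrm{OPT}$ be the least value of $F$ over all nonnegative rates with $\sum_i r_{it}\le B_t$. Every flow is alive for at least one slot and $B_t\le1$, so
$$\mathrm{OPT}\ge N\ge n_{\max},\qquad \mathrm{OPT}\ge\sum_i\pi_i. \tag{1}$$

**Protocol selection.** A *selector* works on a link of capacity $sB_t$. In every slot it assigns one of $M$ protocols to each alive flow, and the rates follow as described in Section 3.1. As in [1], changing protocols has no cost. A selector is *constant-competitive* if $\mathbb E[F]\le c\cdot\mathrm{OPT}$ on all instances, for some constant $c$.

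## 3 Online Protocol Selection

### 3.1 A General Model of Protocol Interactions

The *mix* of an assignment to $n$ flows is the probability vector $\phi$ in which $\phi_m$ is the fraction of flows running protocol $m$. A flow running protocol $m$ is offered
$$r_{it}=sB_t\,\frac{H_m(n,\phi,\xi_t)}{n\phi_m}. \tag{2}$$
Here $H_m\ge0$, $\sum_mH_m\le1$, and $H_m=0$ when $\phi_m=0$. The link conditions $\xi_t$ are i.i.d., and $\xi_t$ is drawn after the assignment for slot $t$ is made. We call $H$, together with the distribution of $\xi_t$, the *interaction law*. Write $h^{(n)}(\phi)=\mathbb E[H(n,\phi,\xi_t)]$.

**Assumption 1.**

*(a) There is $u_0>0$ such that $\sum_m h^{(n)}_m(\phi)\ge u_0$ for all $n\ge1$ and all mixes of $n$ flows.*

*(b) There is a function $h$ on the probability simplex, continuous on the relative interior of each face, such that $\max_\phi\|h^{(n)}(\phi)-h(\phi)\|\to0$. The maximum is over mixes of $n$ flows.*

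Part (b) allows the shares to jump when a protocol first appears. The assumption covers the weight model of [1],
$$H_m=u(\phi)\,\frac{\phi_mw_m}{\sum_{m'}\phi_{m'}w_{m'}}, \tag{3}$$
with positive i.i.d. weight vectors, whenever the utilization $u\ge u_0$ is a function of the mix with the same continuity property.

The **fixed-weight model** is the case of (3) with $u\equiv1$ and constant weights satisfying $\min_m w_m=1$ and $\max_mw_m=K$.

Define the utilization and the Gini coefficient of a mix by
$$U(\phi)=\sum_mh_m(\phi),\qquad G(\phi)=\frac1{U(\phi)}\sum_{m<m'}\bigl|\phi_mh_{m'}(\phi)-\phi_{m'}h_m(\phi)\bigr|.$$
Thus $G\in[0,1]$ is the usual Gini coefficient of the expected per-flow rates in the many-flow limit. Set
$$\gamma=\sup_\phi\frac{U(\phi)\,(1+G(\phi))}{2},\qquad s^*=\frac1\gamma\ge1. \tag{4}$$

### 3.2 Protocol Selection with an Unknown Law

**Algorithm intuition.** Rank the alive flows $1,\dots,n_t$ from oldest to newest, breaking ties in a fixed order. Value a unit of data of the rank-$j$ flow at $j$. In one slot, the ideal scheduler can send data worth at most $n_tB_t$. The selector is offered data worth
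$$R_t=\sum_{j=1}^{n_t}j\,r_{(j)t},$$
where $(j)$ denotes the flow of rank $j$. It keeps up if $R_t$ exceeds $n_tB_t$ by a constant fraction on average. Since $R_t$ is observed at the end of the slot, it can serve as a bandit reward. The rank valuation comes from the analysis of Edmonds and Pruhs [5].

**Arms.** Fix a resolution $D$. An *arm* is a word $a\in[M]^D$ in which equal letters are consecutive. With $n$ alive flows, it assigns protocol $a_{\lceil Dj/n\rceil}$ to rank $j$. The number $A$ of arms is at most $M!\,(D+1)^{M-1}$, regardless of the number of flows.

Every protocol in use is run by at least $\max\{1,\lfloor n/D\rfloor\}\ge n/(2D)$ flows. Hence every arm satisfies
$$r_{it}\le 2Ds/n_t. \tag{5}$$

Rewards grow with $n_t$, so we run a separate copy of Exp3 [7] for each dyadic range of $n_t$.

> **Algorithm 1: Protocol Selection by Rank Rewards**
>
> **Input:** resolution $D$, learning rate $\eta$, capacity bound $s$.
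>
> **Initialize:** $L_k(a)=0$ for all $k\ge0$ and all arms $a$.
>
> **In each slot $t$ with $n_t\ge1$:**
> 1. Set $k=\lceil\log_2n_t\rceil$.
> 2. Draw $a_t$ from the distribution $p_t(a)\propto e^{-\eta L_k(a)}$.
> 3. Assign protocols according to $a_t$ and observe $R_t$.
> 4. Set $\ell_t=(sn_t-R_t)/(s2^k)$ and add $\ell_t/p_t(a_t)$ to $L_k(a_t)$.

The next lemma connects this reward to (4). The *expected share* of a flow under an assignment is $\mathbb E[r_{it}]/(sB_t)$. Let $\rho_n(a)=\frac1n\sum_j jy_j$, where $y_j$ is the expected share of rank $j$ when arm $a$ is applied to $n$ flows.

**Lemma 3.1.** *Suppose Assumption 1 holds.*

*(a) If $\gamma'<\gamma$, then for every sufficiently large $D$ there are an arm $a^*$ and an integer $n_0$ such that $\rho_n(a^*)\ge\gamma'$ for all $n\ge n_0$.*

*(b) If $\gamma'>\gamma$, then there is an integer $n_0$ with the following property. Under any assignment, every list of $p\ge n_0$ distinct alive flows, with expected shares $y_1,\dots,y_p$, satisfies $\sum_{j}(j/p)\,y_j\le\gamma'$.*

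All proofs not given in the text are in the appendices.

## 4 Performance Guarantees

### 4.1 Above the Threshold

**Theorem 4.1.** *Suppose Assumption 1 holds and $s>s^*$. Let $\varepsilon=(s/s^*-1)/2$. For every sufficiently large $D$, there is an integer $n_0$ such that Algorithm 1 with $\eta=\varepsilon\beta/(sA)$ satisfies, on every instance,*
$$\mathbb E[F]\le\left(\frac{8Ds}{\varepsilon\beta}+\frac{4(1+\varepsilon)n_0}{\varepsilon\beta^2u_0}\right)\mathrm{OPT}+\frac{8s^2A\ln A}{\varepsilon^2\beta^2}\,\mathbb E[n_{\max}].$$
*The required resolution depends only on the law and $s$, and $n_0$ depends only on these and $D$. By (1), Algorithm 1 is constant-competitive.*

**Implications.** The algorithm never uses flow sizes and does not estimate weights, utilizations or capacities. The last term of the bound grows with the peak number of simultaneous flows, not with the time horizon.

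### 4.2 Below the Threshold

An *offline selector* knows the interaction law and the whole instance. It may randomize and may use all past link conditions. When the law is deterministic, it knows the entire future.

**Theorem 4.2.** *Suppose Assumption 1 holds and $0<s<s^*$. There is $c>0$ such that, for every sufficiently large $N$, some instance with at most $N$ flows and $B_t\equiv1$ forces*
$$\mathbb E[F]\ge N^{c}\cdot\mathrm{OPT}$$
*for every offline selector.*

**Implications.** The worst-case ratio jumps from polynomial to constant at $s^*$, for the learner and for the offline selector alike. Formula (4) also gives the exact exchange rate between efficiency and inequality. A mix with utilization $U$ has a better index $U(1+G)/2$ than a perfectly fair, perfectly efficient protocol exactly when $G>1/U-1$.

The instance nests flows of many different time scales, and the ideal scheduler serves all but a constant number of them on arrival. Most flows are too short to see their larger competitors change, so foresight about those changes is of little use. A concave valuation of ranks then shows that any backlog must grow by a large factor on a sufficiently large part of the time axis. We repeat the construction inside that part.

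### 4.3 Restricted Selectors

In the fixed-weight model, $s^*=1+1/\sqrt K$ (Section 5). Two natural restrictions forfeit the entire gain over a single protocol.

**Theorem 4.3.** *Consider the fixed-weight model and either of the following classes of offline selectors:*

*(i) those that change the protocol of each flow at most $S$ times, for a fixed $S\ge0$;*

*(ii) those that, in every slot, give the same protocol to all alive flows except at most one.*

*For $0<s<2$, the conclusion of Theorem 4.2 holds for the class. For $s>2$, always using a single protocol is constant-competitive.*

Class (i) contains, with $S=M-1$, every rule that only demotes flows or only promotes them. Class (ii) contains OPSBC, whatever it has learned.

**Corollary 4.4.** *In the fixed-weight model with $K>1$, on one link of constant capacity, there are instances with arbitrarily long horizons $T$ on which OPSBC has regret $\Omega(T)$ against the best protocol selection on that same link.*

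The logarithmic regret bound of [1, Theorem 4.1] therefore cannot hold for arbitrary flow sequences as stated. The reason is that favoring one flow among $n$ produces a Gini coefficient of only $O(K/n)$.

### 4.4 Several Links

The formulation in [1] computes a transmission delay $\delta_{il}$ separately on each link $l$ of the path $\mathcal P_i$, and minimizes $\sum_i\max_{l\in\mathcal P_i}\delta_{il}$. We measure these delays from the flow's arrival.

**Corollary 4.5.** *In this link-by-link formulation, suppose that every link $l$ satisfies Assumption 1 with threshold $s_l^*$, and that paths have at most $d$ links. If $s>\max_ls_l^*$, running Algorithm 1 on each link has competitive ratio at most $d$ times the largest single-link ratio. If $s<s_l^*$ for a link that is itself a permitted path, every offline selector loses a polynomial factor.*

*Proof.* Let $F_l$ and $\mathrm{OPT}_l$ be the single-link costs on link $l$. The selector's cost is at most $\sum_lF_l$, and $\sum_l\mathrm{OPT}_l$ is at most $d$ times the ideal network cost. Apply Theorem 4.1 on each link. The second claim is Theorem 4.2. ∎

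## 5 Thresholds for Specific Protocol Families

Table 1 evaluates (4) for the use cases of Section 1.1.

**TABLE 1: Exact capacity thresholds.**

| Interaction law | Threshold $s^*$ |
|---|---|
| Equal expected rates under every mix | $2/\sup_\phi U(\phi)$ |
| Fixed weights with ratio $K$ | $1+1/\sqrt K$ |
| The same weights, with utilization $u$ when protocols are mixed and $1$ otherwise | $\min\{2,\ (1+1/\sqrt K)/u\}$ |
| Two slices with shares $\theta\ge\frac12$ and $1-\theta$, where an empty slice lends its share | $2/(1+\theta)$ |

In the first row, $G=0$.

For the second row, lay the flows on $[0,1]$ in increasing order of their weight $w(x)\in[1,K]$. Identity (6) in Appendix A gives
$$\frac{U(1+G)}2=\frac{\int_0^1xw(x)\,dx}{\int_0^1w(x)\,dx}.$$
Let $x_0=\sqrt K/(1+\sqrt K)$. Then
$$\int_0^1(x-x_0)\,w(x)\,dx\le\frac{K(1-x_0)^2-x_0^2}{2}=0,$$
with equality when $w=1$ below $x_0$ and $w=K$ above it. Hence $\gamma=x_0$. The optimal mix gives the most aggressive protocol to the newest $1/(1+\sqrt K)$ fraction of the flows, and the least aggressive one to the rest.

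The third row compares this mix with a single protocol.

In the last row, $U=1$, and $G=|\theta-\phi_1|$ whenever both slices are occupied. The supremum of $G$ is $\theta$.

## 6 Related Work

**Learning for protocol selection.** The problem and the weight model (3) are due to Zhang *et al.* [1], whose benchmark is the best protocol selection at equal capacity. We compare with an unconstrained scheduler and identify the capacity this requires. Our learning step is the standard Exp3 algorithm [7], [8].

**Resource augmentation.** The threshold $2$ for equal sharing is classical [3], [4], and is the case $U=1$, $G=0$ of (4). Edmonds, Datta and Dymond [10] and Edmonds [11] extended this style of analysis to TCP. With unrestricted rates, any speed above $1$ suffices without knowledge of sizes [3], for example by sharing among the latest arrivals [5]. Chen, Im and Petety [12] obtain such guarantees, with known sizes, under a broad class of packing constraints.

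The work closest to our upper bound is [5], whose potential function we use, and the recent framework of Jäger, Lindermayr and Zondervan [6]. The latter shows that earning enough at monotone prices, which on one machine are arrival ranks, is *sufficient* for competitiveness. Step 1 in Appendix B is a slotted version of this known principle. Theorem 4.2 supplies a converse for protocol selection: if no mix earns enough at rank prices, then no schedule built from those mixes is competitive, even offline. We are not aware of an earlier result of this kind, or of the threshold $1+1/\sqrt K$ for $K>1$.

**Unequal bandwidth sharing.** Weighted TCP [13] and size-dependent aggressiveness [14], [15] create unequal rates deliberately, and Briscoe [16] argues against rate equality as a design goal. Our results quantify the worst-case benefit of such inequality. The formula for the Gini coefficient in terms of ranks is classical [9].

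## 7 Discussion and Conclusion

On a shared link satisfying Assumption 1, the capacity needed to replace scheduling by protocol selection is $2/\sup U(1+G)$. A bandit algorithm succeeds at every larger capacity, and knowledge of the future does not help at any smaller one.

Several questions remain. We do not decide the case $s=s^*$. The exponent in Theorem 4.2 is small and its instances are adversarial, so typical traffic may need less capacity. The parameters of Algorithm 1 depend on the margin $s-s^*$, on $\beta$, and on the regularity of the law. Finally, Corollary 4.5 does not cover networks in which a flow must have one end-to-end rate on all its links.

## Appendix A: Proof of Lemma 3.1

List all $n$ alive flows in any order, with expected shares $y_1,\dots,y_n$. Since $\sum_{j<j'}(y_{j'}-y_j)=\sum_j(2j-n-1)y_j$,
$$\frac1n\sum_jjy_j=\frac{n+1}{2n}\sum_jy_j+\frac1{2n}\sum_{j<j'}(y_{j'}-y_j). \tag{6}$$
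Grouping flows by protocol gives $\sum_jy_j=\sum_mh_m^{(n)}$ and
$$\frac1n\sum_{j<j'}|y_{j'}-y_j|=\sum_{m<m'}\bigl|\phi_mh^{(n)}_{m'}-\phi_{m'}h^{(n)}_m\bigr|.$$

**Part (b).** By Assumption 1(b), expression (6) is at most $\gamma+o(1)$, uniformly over assignments and orders. This proves the claim for lists containing all alive flows. Given a list of $p$ out of $n$ flows, put the other $n-p$ flows in front of it and use $j/p\le(j+n-p)/n$.

**Part (a).** Choose $\phi$ with $U(1+G)/2>\gamma'$. For large $D$, continuity on its face lets us take $\phi$ to have entries in $\frac1D\mathbb Z$. Let $a^*$ contain $D\phi_m$ copies of each protocol $m$ in the support, in increasing order of $h_m(\phi)/\phi_m$.

For $n\ge D$, the mix produced by $a^*$ has the same support as $\phi$, and it converges to $\phi$. By (6),
$$\rho_n(a^*)\to\frac{U}{2}+\frac12\sum_{m\text{ before }m'}(\phi_mh_{m'}-\phi_{m'}h_m)=\frac{U(1+G)}2>\gamma'. \qquad∎$$

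## Appendix B: Proof of Theorem 4.1

We have $s\gamma=1+2\varepsilon$. Lemma 3.1(a) therefore gives $a^*$ and $n_0$ with $s\rho_n(a^*)\ge1+\varepsilon$ for all $n\ge n_0$. Fix a horizon $T$. All sums over $t$ below range over the *busy* slots $t\le T$, meaning those with $n_t\ge1$. Let $F_T=\sum_tn_t$.

**Step 1: the surplus is bounded on every sample path.** Fix an ideal schedule, with $n_t^*$ alive flows in slot $t$. Let $z_i$ be the positive part of the remaining size of flow $i$ under the algorithm minus its remaining size under the ideal schedule. Define
$$\Phi=\sum_jj\,z_{(j)}\ge0.$$
New flows have $z_i=0$ and take the highest ranks, so arrivals do not change $\Phi$. Removing completed flows can only lower it.

During slot $t$, hold the ranks fixed. The ideal schedule raises $\Phi$ by at most $n_tB_t$. The algorithm's service never raises any $z_i$. It lowers $z_i$ by exactly $r_{it}$ unless flow $i$ is alive in the ideal schedule or completes in this slot.

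If $f_t$ flows complete, there are at most $n_t^*+f_t$ such exceptions. By (5), each contributes at most $2Ds$ to $R_t$. So $\Phi$ changes by at most $n_tB_t-R_t+2Ds(n_t^*+f_t)$. Summing from $\Phi=0$ and using (1),
$$\sum_t(R_t-n_tB_t)\le2Ds(\mathrm{OPT}+N)\le4Ds\cdot\mathrm{OPT}. \tag{7}$$

**Step 2: there are few busy slots.** Flow $i$ is offered at most $\pi_i+s$ in total. Since $s>1$, (1) bounds the total offered to all flows by $2s\cdot\mathrm{OPT}$. Each busy slot offers at least $s\beta u_0$ in conditional expectation. Hence
$$\mathbb E[\text{number of busy slots}]\le\frac{2\,\mathrm{OPT}}{\beta u_0}. \tag{8}$$

**Step 3: learning.** Let $\hat\ell_t(a)=\mathbf 1(a=a_t)\,\ell_t/p_t(a_t)$, and note that $0\le\ell_t\le n_t/2^k\le1$. Let $\mathcal T_k$ be the set of slots up to $T$ that use copy $k$. For nonnegative losses, exponential weights satisfies the pathwise inequality
$$\sum_{t\in\mathcal T_k}\bigl(\ell_t-\hat\ell_t(a^*)\bigr)\le\frac{\ln A}\eta+\frac\eta2\sum_{t\in\mathcal T_k}\frac{\ell_t^2}{p_t(a_t)}. \tag{9}$$
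This follows by telescoping $\ln\sum_ae^{-\eta L_k(a)}$ and using $e^{-x}\le1-x+x^2/2$ for $x\ge0$; see [8, Section 3.1].

Conditionally on the past,
$$s2^k\,\mathbb E[\hat\ell_t(a^*)]=sn_t-sB_tn_t\rho_{n_t}(a^*),\qquad 2^k\,\mathbb E\!\left[\frac{\ell_t^2}{p_t(a_t)}\right]\le An_t.$$
The values $2^k$ of the copies actually used sum to at most $4n_{\max}$. Multiply (9) by $s2^k$, sum over these copies, take expectations, and substitute $\eta$. This gives
$$\mathbb E\sum_t\bigl(sB_tn_t\rho_{n_t}(a^*)-R_t\bigr)\le\frac{4s^2A\ln A}{\varepsilon\beta}\,\mathbb E[n_{\max}]+\frac{\varepsilon\beta}2\,\mathbb E[F_T]. \tag{10}$$

**Step 4: conclusion.** Considering $n_t\ge n_0$ and $n_t<n_0$ separately, every busy slot satisfies
$$sB_tn_t\rho_{n_t}(a^*)-n_tB_t\ge\varepsilon\beta n_t-(1+\varepsilon)n_0.$$
Adding (7) and (10) and using (8),
$$\frac{\varepsilon\beta}2\,\mathbb E[F_T]\le\left(4Ds+\frac{2(1+\varepsilon)n_0}{\beta u_0}\right)\mathrm{OPT}+\frac{4s^2A\ln A}{\varepsilon\beta}\,\mathbb E[n_{\max}].$$
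Let $T\to\infty$ and apply monotone convergence. ∎

## Appendix C: The Hard Instance

All our lower bounds follow from one deterministic lemma. Fix $s>0$, $\sigma\in(0,1)$, $K\ge1$, $V>0$ and an integer $n_0\ge1$.

A *run* is any realization of rates with $\sum_ir_{it}\le s$ in every slot. A system of *masses* for a run consists of numbers $\mu_{it}$ that lie in $[1,K]$ when flow $i$ is alive and equal $0$ otherwise, with
$$\sum_t|\mu_{i,t+1}-\mu_{it}|\le V\quad\text{for every flow }i.$$
For Theorem 4.2, every alive flow will have mass $1$. General masses are needed only for Theorem 4.3(i).

A run is *$(Z,\zeta)$-flat* if it has masses with the following property. For every list $i_1,\dots,i_p$ of $p\ge n_0$ distinct flows, and every set $\mathcal J\subseteq\{1,\dots,Z\}$ of consecutive slots in which all of them are alive,
$$\sum_{t\in\mathcal J}\sum_{j=1}^p\frac{W_{jt}}{W_{pt}}\,r_{i_jt}\le\sigma|\mathcal J|+\zeta Z,\qquad W_{jt}=\mu_{i_1t}+\dots+\mu_{i_jt}. \tag{11}$$

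**Lemma C.1.** *There are constants $c_1,c_2>1$, depending only on the parameters above, with the following property. For every $k\ge1$ there are $\zeta_k>0$ and an integer $Z_k\ge1$ such that, for every positive multiple $Z$ of $Z_k$, some instance with $B_t\equiv1$ satisfies:*

*1. It has at most $c_1^k$ flows, all arriving in the first $Z$ slots.*

*2. $\mathrm{OPT}\le c_2Z$.*

*3. Every $(Z,\zeta_k)$-flat run has $F\ge2^kZ$.*

*Proof.* We describe an instance with rational arrival times in $[0,1)$ and rational sizes, and then multiply both by $Z$. The integer $Z_k$ is a common denominator of all sizes and interval endpoints below.

We work in the unscaled units. A slot has length $1/Z$, rates and masses are constant within a slot, and a flow departs at the end of its last slot. All intervals are half-open.

**Constants.** Choose, in this order:

- a rational $\kappa\in(0,(1-\sigma)/5]$;
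- $\alpha\in(0,1)$ with $(1-\alpha)s\le\kappa$;
- an integer $C\ge\max\{Kn_0,\ (K+1)/\kappa\}$;
- an integer $\Lambda\ge2$ with $\Lambda^{1-\alpha}\ge4(s+1)/\kappa^2$;
- a small rational $\nu\in(0,1)$, and then large integers $Q\ge2$ and $L$, such that
$$E:=\nu(\Lambda C+1)+s\Bigl(2\nu CV+\frac V{Q-1}\Bigr)+(s+1)(1-\nu)^L\le\frac{\kappa\Lambda^{-\alpha}}2. \tag{12}$$

**The gadget.** A gadget of multiplicity $b$ is a tree of intervals, called *windows*, with $L$ levels. Each window $I$ is divided as follows.

- Its first $\nu$ fraction is its *front*.
- The first $\kappa$ fraction of the front is its *gap*.
- The rest of the front is cut into $b$ equal *cells*. At the start of each cell a flow arrives whose size is the cell's length. These are the *flows of $I$*.
- The part of $I$ after the front is cut into $Q$ equal child windows, unless $I$ is at level $L$.

The fronts are disjoint and cover all but a $(1-\nu)^L$ fraction of the root.

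**The instance.** At time $0$, release $C$ *anchor* flows of size $\lceil s\rceil+1$. Stage $0$ is a gadget of multiplicity $1$ with root $[0,1)$. For $e=1,\dots,k-1$, stage $e$ places a gadget of multiplicity $\Lambda^e$ on every gap of every stage-$(e-1)$ gadget.

If a gadget has $g$ windows, the number of flows is
$$N=C+\sum_{e<k}g^{e+1}\Lambda^e\le(C+g\Lambda)^k.$$
All cells are disjoint. The ideal scheduler can serve each non-anchor flow within its cell, and serve the anchors after time $1$. This costs at most $1+C\bigl(1+C(\lceil s\rceil+1)\bigr)$, which proves properties 1 and 2.

Let $\lambda$ be the length of the shortest front, and set $\zeta_k=\kappa\lambda/(4N+2)$. Fix a flat run and its masses.

For an integer $a$, an *$a$-support* of an interval is a set of at most $a$ flows that are alive throughout the interval and have total mass at least $a$ throughout it.

**Claim.** *Suppose the root of a gadget of multiplicity $b$ has a $Cb$-support $\mathcal S$ consisting of anchors and flows of earlier stages. Then gaps of this gadget covering at least a $2/\Lambda$ fraction of the root have $\Lambda Cb$-supports drawn from $\mathcal S$ and the gadget's own flows.*

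*Proof of the claim.* Measure time and data in units of the root's length. All windows below belong to this gadget.

For a window $I$, let $\mathcal X_I$ consist of $\mathcal S$ and the flows of the strict ancestors of $I$. Let $\mathcal S_I\supseteq\mathcal S$ be the members of $\mathcal X_I$ that are alive throughout $I$. Let $a_I\ge Cb$ be the minimum over $I$ of the total mass of $\mathcal S_I$.

Call $I$ *full* if $a_I\ge\Lambda Cb$. The gap of a full window has a $\Lambda Cb$-support: take $\mathcal S_I$, or any $\Lambda Cb$ of its members if it is larger than that. Let $f$ be the total length of the fronts of full windows. It suffices to show that $\kappa f\ge2/\Lambda$.

Give each non-full window the price
$$P_I=\Bigl(\frac{a_I}{\Lambda Cb}\Bigr)^\alpha\in[\Lambda^{-\alpha},1).$$
Define
$$X=\sum_{I\text{ non-full}}P_I\cdot(\text{data offered during }I\text{ to the flows of }I),\qquad Y=\sum_{I\text{ non-full}}P_I\,\nu|I|.$$
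Then
$$Y\ge\Lambda^{-\alpha}\bigl(1-f-(1-\nu)^L\bigr). \tag{13}$$
We bound $X$ from both sides.

*Step 1: most data is served within its own window.* Call a flow of $I$ *late* if it does not depart before the right endpoint of $I$. Let $d_I\le b$ be the number of late flows of $I$.

A late flow is alive throughout every child $I'$ of $I$, so $a_{I'}\ge a_I+d_I$. Hence the non-full windows containing a given time form an initial segment of a branch of the tree, and their numbers $d_I$ sum to at most $\Lambda Cb+b$. Integrating over the root gives
$$\sum_{I\text{ non-full}}|I|\,d_I\le(\Lambda C+1)\,b.$$
The flows of $I$ have total size $(1-\kappa)\nu|I|$, and each has size at most $\nu|I|/b$. A flow that is not late is offered at least its size during $I$. Therefore
$$X\ge(1-\kappa)Y-\nu(\Lambda C+1). \tag{14}$$

*Step 2: most windows see a steady background.* Let $v_I$ be the sum, over flows in $\mathcal X_I$, of the variation of their masses in the interior of $I$. Call $I$ *steady* if $v_I\le b$.

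The fronts of unsteady windows have total length at most $\sum_I\nu|I|v_I/b$. Windows of one level are disjoint and equally long, and lengths shrink by a factor of at least $Q$ per level. So the flows of $\mathcal S$, of which there are at most $Cb$, contribute at most $2\nu CV$ to this sum. The $b$ flows of a window $I'$ contribute at most $\nu|I'|V/(Q-1)$. Since $\sum_{I'}\nu|I'|\le1$,
$$\sum_{I\text{ unsteady}}\nu|I|\le2\nu CV+\frac V{Q-1}. \tag{15}$$

*Step 3: a steady front contributes too little.* Let $J$ be steady and non-full, and consider a time in its front. The windows containing this time are $J$ and its ancestors, and all are non-full.

List the flows of $\mathcal S$, followed by the alive flows of these windows from the root down to $J$. The list has length $p\ge|\mathcal S|\ge C/K\ge n_0$. Let $W_j$ be its cumulative masses.

The mass of $\mathcal X_J$ at this time is at most $a_J+v_J$. Indeed, the mass of $\mathcal S_J$ exceeds $a_J$ by at most its variation in $J$, and every other alive member of $\mathcal X_J$ drops to mass zero inside $J$. Adding the flows of $J$,
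$$W_p\le a_J+b+Kb\le(1+\kappa)\,a_J.$$

Suppose the $j$th listed flow is a flow of window $I$. All of $\mathcal S_I$ precedes it in the list, so $a_I\le W_j$. Using $x^\alpha\le1-\alpha+\alpha x$,
$$P_I=P_J\Bigl(\frac{a_I}{a_J}\Bigr)^\alpha\le P_J\Bigl(1-\alpha+(1+\kappa)\frac{W_j}{W_p}\Bigr).$$

Arrivals and departures cut the front of $J$ into at most $2N+1$ pieces, on each of which the list is fixed. Apply (11) on each piece. By the choice of $\zeta_k$, the error terms, multiplied by $1+\kappa$, add up to at most $\kappa\nu|J|$. The total rate is at most $s$, so the part of $X$ accrued during this front is at most
$$P_J\,\nu|J|\,\bigl((1-\alpha)s+(1+\kappa)\sigma+\kappa\bigr)\le(1-2\kappa)\,P_J\,\nu|J|.$$

At all other times, $X$ accrues at rate at most $s$. Those times lie in a full front, in an unsteady front, or in no front. By (15),
$$X\le(1-2\kappa)Y+s\Bigl(f+2\nu CV+\frac V{Q-1}+(1-\nu)^L\Bigr). \tag{16}$$

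*Step 4: comparison.* Combining (13), (14) and (16), and using $\kappa\Lambda^{-\alpha}\le1$, gives
$$\kappa\Lambda^{-\alpha}\le(s+1)f+E.$$
By (12) and the choice of $\Lambda$,
$$\kappa f\ge\frac{\kappa^2\Lambda^{-\alpha}}{2(s+1)}\ge\frac2\Lambda.$$
This proves the claim.

**Iteration.** The anchors cannot complete by time $1$, so they form a $C$-support of $[0,1)$. Applying the claim through all $k$ stages yields disjoint intervals of total length at least $(2/\Lambda)^k$, each with a $C\Lambda^k$-support. At least $C\Lambda^k/K\ge\Lambda^k$ flows are alive throughout each of them. After scaling by $Z$, we get $F\ge2^kZ$. ∎

## Appendix D: Proofs of the Lower Bounds

**Proof of Theorem 4.2.** Choose $\gamma'>\gamma$ with $\sigma=s\gamma'<1$, and take $n_0$ from Lemma 3.1(b). Apply Lemma C.1 with $K=1$ and $V=2$, giving every alive flow mass $1$.

Fix $k$, an offline selector, and a list of $p\ge n_0$ flows. Define
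$$X_t=\mathbf 1(\text{all listed flows are alive in slot }t)\sum_j\frac jp\,r_{i_jt}\in[0,s].$$
By Lemma 3.1(b), the conditional mean of $X_t$ given the past is at most $\sigma$. Subtracting these conditional means and summing gives a martingale with increments bounded by $s$. By Kolmogorov's inequality, its absolute value exceeds $\zeta_kZ/2$ within the first $Z$ slots with probability at most $4s^2/(\zeta_k^2Z)$. Outside this event, (11) holds for this list and every admissible $\mathcal J$.

The number of lists does not depend on $Z$, and the probability bound does not depend on the selector. So for large $Z$, the run of every selector is $(Z,\zeta_k)$-flat with probability at least $1/2$. Then
$$\mathbb E[F]\ge\frac{2^k}{2c_2}\,\mathrm{OPT}.$$
Take $k=\lfloor\log_{c_1}N\rfloor$ and any positive $c<1/\log_2c_1$. ∎

**Proof of Theorem 4.3.** For $s>2$, apply Theorem 4.1 to a single protocol, for which $U=1$ and $G=0$.

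For $s<2$, fix $\sigma\in(s/2,1)$. By Lemma C.1, it suffices to show that, for large $n_0$, every run of the class satisfies (11) with $\zeta=0$.

*Class (i).* Let the mass of an alive flow be the weight of its current protocol, so that $V=(S+2)K$ suffices. A listed flow has rate at most $s\mu_{i_j}/W_p$. Since $\sum_j\mu_{i_j}^2\le KW_p$ and $W_p\ge p$,
$$\sum_j\frac{W_j}{W_p}\,r_{i_j}\le\frac{s\sum_jW_j\mu_{i_j}}{W_p^2}=s\,\frac{W_p^2+\sum_j\mu_{i_j}^2}{2W_p^2}\le\frac s2\Bigl(1+\frac Kp\Bigr).$$

*Class (ii).* Use unit masses. At least $p-1$ listed flows have a common rate, which is at most $s/(p-1)$. The remaining flow has rate at most $sK/p$. Hence
$$\sum_j\frac jp\,r_{i_j}\le s\Bigl(\frac{p+1}{2(p-1)}+\frac Kp\Bigr).$$

Both bounds tend to $s/2<\sigma$ as $p\to\infty$. ∎

**Proof of Corollary 4.4.** Fix $s$ with $1+1/\sqrt K<s<2$, and use the instances for class (ii). On the link of capacity $s$, OPSBC has $F\ge2^kZ$. On the same link, Theorem 4.1 gives a selector with $\mathbb E[F]\le c_3Z$, where $c_3$ does not depend on $k$ or $Z$. Fix $k$ with $2^k\ge c_3+1$, so that the regret is at least $Z$.

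All flows arrive in the first $Z$ slots and have total size $\Theta(Z)$. Every busy slot without a completion delivers $s$ units of data, and the number of flows is fixed. The horizon is therefore $T=\Theta(Z)$. Let $Z\to\infty$. ∎
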